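\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\eop}{\hfill{$\blacksquare$}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{When does vaccine scarcity reduce infections?\\ A golden rule for a mean-field vaccination game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When does vaccine scarcity reduce infections?}
\institute{}
\maketitle

\begin{abstract}
We ask whether an authority can reduce infections merely by restricting access to a voluntary vaccine. We work in the ODE limit of a growing population, with SIS or SIR dynamics or a mixture of the two. Individuals are identical and minimise discounted lifetime cost. The vaccine is perfect, has a constant cost below that of an infection, and is taken by some when it is abundant. For a disease without excess deaths we give an exact answer: \emph{the long-run infected proportion can be brought below its stationary level under abundance if and only if the individuals' discount rate exceeds the growth rate of the population}. At or below this threshold no rule helps, even if it is time-varying, personalised or secretly randomised. Above it, publicly announced periodic quotas help. They are evolutionarily stable, and in the SIS model they make acceptance a dominant strategy. The gain is bounded by what abundance would achieve if individuals discounted at the growth rate. For acute SIS infections and cheap vaccines this bound is attained up to the reproduction number. Excess deaths lower the threshold, by a small amount when they are rare.
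\end{abstract}

\section{Introduction}

Voluntary vaccination stops when the risk of infection no longer justifies the cost of the vaccine, and so the disease remains endemic \cite{GP,BE}. The usual remedies are subsidies and mandates. A health authority has one more instrument: it decides when the vaccine is available, and to whom.

Singh, Agarwal, Shubham and Kavitha \cite{source} found that this instrument can work in an unexpected direction. In a growing SIS population, their evolutionarily stable infected proportion is higher with abundant vaccine than with scarce vaccine. Their individuals count only the risk of being infected before the next offer, so frequent offers make them short-sighted. This leaves the main question open. \emph{Can scarcity reduce infections among individuals who account for their whole future? If so, when, and by how much?}

Games with lifetime costs have been analysed at stationary states \cite{RG} and along a single outbreak \cite{LT,DGG,LD}, with the access to vaccine taken as given. In \cite{Doutor}, rational vaccination is periodic because transmission is seasonal. Pulse vaccination \cite{Agur,KDM} varies the supply on purpose, but assumes that every dose is accepted. The closest work is the sequel \cite{SK} to \cite{source}. There a leader chooses a supply rate and pays influencers, while the public retains the next-offer utility and is evaluated at stationary states. Time-varying signals for persuading people to protect themselves are studied numerically in \cite{MHP}. That deliberate scarcity can induce early purchases is known in economics \cite{DeGraba}. We know of no earlier result that compares abundance with all time-varying rationing rules in a vaccination game.

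We make this comparison in the ODE limit, for identical individuals, a perfect vaccine and constant costs, under assumption \textbf{A} below. With constant supply, the effect found in \cite{source} disappears from the stationary equilibria (Lemma~\ref{lem_stat}). With time-varying supply it can return. \emph{Without excess deaths, scarcity can reduce long-run infections exactly when individuals discount the future faster than the population grows} (Theorems~\ref{thm_floor} and~\ref{thm_pulse}). This threshold does not involve the infection rate, the recovery rate or the costs, and it is the same for SIS and SIR diseases. The same comparison of two rates defines the golden rule of growth theory \cite{Phelps,Diamond}, whose name we borrow. The gain above the threshold can be an arbitrarily large factor (Theorem~\ref{thm_large}). For deadly diseases we prove conditions in both directions, but they do not coincide.

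Both directions follow from one identity for the benefit of the doses taken (Lemma~\ref{lem_id}). For patient individuals we turn it into a global dissipation inequality. For impatient individuals we evaluate it on fast periodic trajectories. These two general methods come from control theory \cite{AAR,BFG}. Here they must handle a constraint that depends on the entire future of the epidemic.

\section{Problem description and background}\label{sec_model}

Let $\theta$ and $\phi$ be the infected and susceptible proportions. The infection, recovery, birth, natural death and excess death rates are $\lambda,r,b,d,d_e$, with $b>d+d_e$. Newborns are susceptible. An infected individual returns to the susceptible class at rate $r_1\in[0,r]$ and becomes immune for life at rate $r-r_1$. Put $r_2:=r-r_1+d_e$ and $b_\theta:=b-d_e\theta$.

Susceptible individuals receive offers at rate $\nu(t)$, and a fraction $q(t)$ of the offers is accepted. Vaccination protects for life. With the \emph{dose flow} $v:=q\nu\phi$,
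\begin{equation}\label{ode}
\dot\theta=\theta(\lambda\phi-r-d_e-b_\theta),\qquad
\dot\phi=b-v-(b_\theta+\lambda\theta)\phi+r_1\theta .
\end{equation}
For $r_1=r$ this is the SIS system of \cite{source}, written in calendar time. For $r_1=0$ it is the SIR model with births. The population grows at rate $b-d-d_e\theta$.

A \emph{trajectory} is a locally integrable $v\ge0$ together with a solution of \eqref{ode} on $[0,\infty)$ such that $\theta(0)>0$, $\phi\ge0$ and $\theta+\phi\le1$. We write $f:=\lambda\theta$ for the force of infection and $z:=\log f$. Eliminating $\phi$ gives
\begin{align}
\lambda v&=G(f)-\ddot z-(b+f-2d_e\theta)\dot z,\quad\text{where}\label{second}\\
G(f)&:=\lambda b-(b_\theta+f)(r+d_e+b_\theta)+r_1f .\nonumber
\end{align}

\subsection{Lifetime costs}

Each infection costs $1$, including any expected cost of dying from it. Vaccination costs a constant $c>0$; we omit the state-dependent perceived costs of \cite{source}. Individuals discount at rate $\delta_0\ge0$. Including natural death, the effective rate is
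\[
\delta:=\delta_0+d>0 .
\]
A single individual does not affect the trajectory.

Let $U(t)$ and $Y(t)$ be the expected discounted costs of future infections for an individual who \emph{never} vaccinates and is, respectively, susceptible or infected at time $t$. They form the bounded solution of
\begin{equation}\label{back}
\dot U=\delta U-fD,\qquad \dot Y=(\delta+r_1+r_2)Y-r_1U,\qquad D:=1+Y-U .
\end{equation}
Put $\sigma:=(\delta+r_2)/(\delta+r_1+r_2)\in(0,1]$. Under a constant force $x$, the values of $U,Y,D$ are
\[
u(x):=\frac{x}{\delta+\sigma x},\qquad y(x):=(1-\sigma)u(x),\qquad k(x):=\frac{\delta}{\delta+\sigma x}.
\]
A \emph{plan} is a stopping time $\tau\le\infty$ that selects the offer to be accepted. For an individual who is susceptible at time $t$, its cost is
\begin{equation}\label{plan}
U(t)-E\big[e^{-\delta(\tau-t)}(U(\tau)-c)\big].
\end{equation}

\subsection{Supply rules and responses}

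Our negative results use only the fact that refusing forever is always allowed.

\begin{definition}{\bf[Voluntary outcome]}
A possibly random trajectory with a fixed initial state is a voluntary outcome if
\begin{equation}\label{vol}
E\big[v(t)(U(t)-c)\big]\ge0\quad\text{for almost every }t,
\end{equation}
where $U$ is computed along the realised trajectory.
\end{definition}

A Bayesian individual who knows the date accepts an offer only if her conditional expectation of $U(t)$ is at least $c$. Summing over those who accept gives \eqref{vol}, which is an aggregate obedience constraint in the sense of \cite{BM}. Thus every equilibrium of every rule that only restricts access or information is a voluntary outcome. The rule may depend on the date, the state, personal histories or secret lotteries.

Our positive results use a simple public rule and a much stronger notion of equilibrium. A \emph{quota} is a function $v^\circ(t)$. The authority offers this many doses per head per unit time to randomly chosen susceptible individuals. So $\nu=v^\circ/\phi$ and $v=qv^\circ$.

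\begin{definition}{\bf[Strict equilibrium]}
A trajectory with $q\equiv1$ is a strict equilibrium if, at every offer, accepting is strictly cheaper than every plan that refuses it. It is evolutionarily stable if, for some $\epsilon>0$, this remains true when mutants change $q$ to any function with values in $[1-\epsilon,1]$.
\end{definition}

This is the stability requirement of \cite{source}, except that mutants need not be static.

\subsection{The benchmark: abundant vaccine}

The solution of $u(f^*)=c$ and the corresponding stationary quantities are
\[
f^*=\frac{\delta c}{1-\sigma c},\qquad \theta^*=\theta^*(\delta):=\frac{f^*}{\lambda},\qquad v^*:=\frac{G(f^*)}{\lambda}.
\]
Observe that $\theta^*(\delta)$ increases with $\delta$. We assume that the vaccine is cheaper than an infection and that some individuals take it.

\medskip\noindent\textbf{A.} $c<1$, $\theta^*<1$ and $v^*>0$.\medskip

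For $d_e=0$ this says that $c<1$ and $\theta^*<\theta^N$, where $\theta^N$ is the endemic proportion without vaccine. In the SIS case $\theta^N=1-1/\rho$, with reproduction number $\rho:=\lambda/(r+b)$.

\begin{lemma}{\bf[Constant supply]}\label{lem_stat}
Assume \textbf{A}. Then $G'<0$ on $[0,f^*]$. For every constant $\nu$, every stationary Nash equilibrium with $\theta>0$ has $\theta\ge\theta^*$. For $\nu\ge\lambda$ there is exactly one such equilibrium state, and it has $\theta=\theta^*$.
\end{lemma}

The proof is in Appendix A. So constant scarcity does not improve on abundance at stationary states. The perceived risk in \cite{source} is $f/(f+\nu)$, which is $u(f)$ with $\sigma=1$ and $\delta=\nu$. In that model, raising $\nu$ amounts to making people more impatient.

\section{Dynamics and an identity for the benefit of vaccination}

We first record some bounds (proof in Appendix A). Put $n(Y):=\delta+r_1-r_2Y$. From \eqref{back},
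\begin{equation}\label{DY}
\dot D=(\delta+r_1+f)D-n(Y),\qquad \dot Y=(\delta+r_2)Y-r_1+r_1D .
\end{equation}

\begin{lemma}\label{lem_bounds}
Along every trajectory, $0<U\le u(\lambda)$, $0\le Y\le y(\lambda)$, $D\ge k(\lambda)$ and $n(Y)\ge(\delta+r_1+\lambda)k(\lambda)$. Further, $|zU|$ is bounded by a constant that depends only on the parameters.
\end{lemma}

We write $X_1\simeq X_2$ if $X_1-X_2$ is the time derivative of a locally absolutely continuous function bounded by a constant that depends only on the parameters. Then the integrals of $X_1$ and $X_2$ over any interval differ by a bounded amount.

\begin{lemma}{\bf[Benefit identity]}\label{lem_id}
Along every trajectory,
\begin{equation}\label{id}
\lambda v(U-c)\simeq G(f)(U-c)+f\dot Y+\big((b-\delta)z-2d_e\theta\big)\dot U+cb\dot z .
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} Let $Q:=\dot z+bz+f-2d_e\theta$, so that \eqref{second} reads $\lambda v=G(f)-\dot Q$. By \eqref{ode} and Lemma~\ref{lem_bounds}, $Q-bz$ and $QU$ are bounded. Hence $-\dot Q(U-c)\simeq Q\dot U+cb\dot z$. By \eqref{back},
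\[
\dot z\dot U=\delta\dot zU-\dot fD\simeq-\delta z\dot U+f\dot D=-\delta z\dot U+f\dot Y-f\dot U .
\]
Substituting this into $Q\dot U$ gives \eqref{id}. \eop

\medskip
Informally, $U$ falls while the force of infection is high, because the danger is then being left behind. So the term $(b-\delta)z\dot U$ makes fluctuations raise the benefit of the doses when $\delta>b$, and lower it when $\delta<b$.

\section{Long-run infected proportions under rationing}

The first theorem limits what any rule can achieve (proof in Appendix B).

\begin{theorem}{\bf[Lower bound]}\label{thm_floor}
Suppose that \textbf{A} holds when $d_e=0$.
\begin{enumerate}
\item[(i)] If $d_e=0$, every voluntary outcome satisfies
\begin{equation}\label{floor}
E\int_0^T\theta(t)\,dt\ \ge\ T\,\theta^*(\min\{\delta,b\})-C\qquad\text{for all }T>0,
\end{equation}
where $C$ depends only on the parameters and on $\theta(0)$.
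\item[(ii)] If $\delta<b$, there is a $\bar d>0$, depending on $\delta$ and the other parameters, such that \eqref{floor} holds for every $d_e\le\bar d$. Here $\theta^*$ is computed with that $d_e$.
\end{enumerate}
\end{theorem}

Thus, for $d_e=0$ and $\delta\le b$, even the cumulative gain over abundance is bounded. The second theorem gives the converse (proof in Appendix C). A \emph{window quota} of period $P$ is constant on an initial part of each period and zero on the rest.

\begin{theorem}{\bf[Periodic rationing]}\label{thm_pulse}
Let $d_e\ge0$ and assume \textbf{A}. Suppose that $\Delta:=\delta-b+2d_e\theta^*>0$, and fix
\[
0<\gamma<\gamma^*:=\frac{\Delta\,\lambda v^*f^*}{720\,c}.
\]
For every sufficiently small $P$ there is a window quota of period $P$ with the following properties.
\begin{enumerate}
\item[(i)] It has a locally exponentially stable $P$-periodic trajectory with mean infected proportion $\theta^*(1-\gamma P^4)$. This trajectory is an evolutionarily stable strict equilibrium.
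\item[(ii)] Let $r_1=r$ and $d_e=0$. For every initial state with $\theta(0)>0$ there is a date $t_0$ such that the following holds if supply is zero before $t_0$ and follows the quota afterwards. Accepting is strictly best at every offer, whatever the others do. When all offers are accepted, the trajectory converges to the periodic one.
\end{enumerate}
\end{theorem}

\begin{corollary}{\bf[Golden rule]}\label{cor}
Let $d_e=0$ and assume \textbf{A}. There is a voluntary outcome with $\liminf_{T\to\infty}T^{-1}E\int_0^T\theta\,dt<\theta^*$ if and only if
\[
\delta_0>b-d .
\]
In that case the outcome can be chosen to be an evolutionarily stable strict equilibrium. The same statements hold for the total cost per head, $f\phi+cv$, compared with its stationary value under abundance.
\end{corollary}

\noindent\textbf{Proof:} The condition is $\delta>b$, so the claims about $\theta$ follow from the two theorems. For $d_e=0$ we have $f\phi=\dot\theta+(r+b)\theta$ and $G(f)=G(0)-(b+r_2)f$. By \eqref{second},
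\[
f\phi+cv\simeq cG(0)/\lambda+\big(r+b-c(b+r_2)\big)\theta-(cb/\lambda)\dot z .
\]
The coefficient of $\theta$ is positive. The integral of the last term over $[0,T]$ is bounded below, since $z\le\log\lambda$, and it is bounded on periodic trajectories. The claims about cost follow. \eop

\medskip\noindent\textbf{Remarks:} In a population that barely grows, even slight impatience is enough for rationing to help. For a deadly disease, Theorem~\ref{thm_pulse} needs only
\[
\delta_0>(b-d-d_e\theta^*)-d_e\theta^* .
\]
So rationing helps even when the discount rate is somewhat below the growth rate. Theorem~\ref{thm_floor}(ii) shows that this extra range shrinks away as $d_e\to0$.

\section{Size of the gain}

Short periods suffice to locate the threshold, but their gain is small. Long periods can come close to the bound of Theorem~\ref{thm_floor} (proof in Appendix C).

\begin{theorem}{\bf[Acute infection, cheap vaccine]}\label{thm_large}
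Let $r_1=r$ and $d_e=0$. Fix $\delta>b$ and $\rho>1$, and put $\lambda=\rho(r+b)$. For every sufficiently large $r$, and then every sufficiently small $c$, assumption \textbf{A} holds and some window quota has a periodic strict equilibrium whose mean infected proportion is
\[
\bar\theta=\frac{\rho bc}{\lambda}\ <\ \min\Big\{\rho\,\theta^*(b),\ \frac{\rho b}{\delta}\,\theta^*(\delta)\Big\}.
\]
\end{theorem}

\noindent\textbf{Key observations:}

\noindent$\bullet$ In this regime the lowest attainable long-run infected proportion lies between $\theta^*(b)$ and $\rho\theta^*(b)$. \emph{Up to the factor $\rho$, rationing removes the effect of all impatience beyond the growth rate.}

\noindent$\bullet$ Abundance gives more than $\delta/(\rho b)$ times as many infections as this quota, and the factor can be arbitrarily large.

\noindent$\bullet$ Since $\rho$ can be close to $1$, the level $\theta^*(b)$ in \eqref{floor} cannot be multiplied by any universal constant greater than $1$.

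\section{Conclusions}

Vaccine scarcity can reduce infections among fully rational individuals. In our model without excess deaths, this is possible exactly when they discount faster than the population grows, and a public periodic quota then suffices. Otherwise no restriction of access or information improves on abundance in the long run.

We have not determined the optimal rule when $\delta>b$, or the exact threshold when $d_e>0$. Waning immunity and heterogeneous or state-dependent costs are not covered. All results concern the ODE limit and say nothing about chance extinction in a finite population. This matters in particular for Theorem~\ref{thm_large}, where the infected proportion is extremely small between windows.

\section*{Appendix A: Cost related proofs}

Let $U^\circ,Y^\circ,D^\circ$ solve \eqref{back} for a reference force $f^\circ$, and consider an individual exposed to the actual force $f$. Assign her the value $U^\circ$ when susceptible, $Y^\circ$ when infected, and $0$ after natural immunity or death from the disease. Let $S_s$ be the indicator that she is susceptible at time $s$. By Dynkin's formula, the cost of a plan $\tau$ from the susceptible state equals
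\begin{equation}\label{dynkin}
U^\circ(t)-E\big[e^{-\delta(\tau-t)}(U^\circ(\tau)-c)\big]+E\int_t^\tau e^{-\delta(s-t)}S_s\,(f-f^\circ)D^\circ\,ds .
\end{equation}
From the infected state, the first term is $Y^\circ(t)$. Taking $f^\circ=f$ gives \eqref{plan}. Taking $\tau=\infty$ shows that $(U,Y)$ is a Lipschitz function of $f$ in the supremum norm.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem_stat}:} A stationary state with $\theta>0$ has
\[
\phi=(r+d_e+b_\theta)/\lambda,\qquad v=G(f)/\lambda=b_\theta(1-\theta-\phi)-(r-r_1)\theta .
\]
At $\theta^*$, assumption \textbf{A} gives $1-\theta-\phi>0$, and hence $\lambda>d_e$. On $[0,\theta^*]$, therefore, $b_\theta$ is positive and nonincreasing, while $1-\theta-\phi$ is positive with negative derivative. So $G'<0$ and $G>0$ on $[0,f^*]$.

By \eqref{plan}, individuals refuse if $f<f^*$, accept if $f>f^*$, and are indifferent if $f=f^*$. A stationary state with $0<f<f^*$ needs $v>0$, so it is not an equilibrium. If $\nu\ge\lambda$, every stationary state with $\theta>0$ has $\nu\phi\ge r+b>v$, that is, $q<1$. This excludes $f>f^*$, and $f^*$ is sustained by $q=v^*/(\nu\phi)$. \eop

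\medskip\noindent\textbf{Proof of Lemma~\ref{lem_bounds}:} Since $f>0$, we have $U>0$ and $Y\ge0$. The upper bounds follow from \eqref{dynkin} with $f^\circ\equiv\lambda$ and $\tau=\infty$. Therefore $n(Y)\ge n(y(\lambda))=(\delta+r_1+\lambda)k(\lambda)$. As $D$ is bounded, \eqref{DY} gives
\[
D(t)=\int_t^\infty n(Y(s))\exp\Big(-\int_t^s(\delta+r_1+f)\Big)ds\ \ge\ k(\lambda).
\]
Finally, $\dot z\le\lambda$. With $a:=\delta/(\delta+\lambda)$, so that $a\lambda<\delta$,
\[
U(t)\le\int_0^\infty e^{-\delta s}\min\{\lambda,f(t)e^{\lambda s}\}\,ds\le\frac{\lambda^{1-a}}{\delta-a\lambda}\,f(t)^a .
\]
Hence $U\log f$ is bounded. \eop

\section*{Appendix B: Proof of the lower bound}

\noindent\textbf{Proof of Theorem~\ref{thm_floor}:} Suppose that $\delta>b$. Lowering the discount rate to $b$ increases $U$ and so preserves \eqref{vol}. It also preserves \textbf{A}, because $G$ decreases on $[0,f^*]$. We may therefore assume $\delta\le b$.

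We treat both parts together. Assumption \textbf{A} persists for small $d_e$. The positive constants $C,\kappa$ below may change from line to line. They depend only on the parameters and are uniform for small $d_e\ge0$.

\smallskip\noindent\emph{Step 1: separating the excess deaths.} Put $B:=b+r_2$ and $L(x):=\lambda v^*-B(x-f^*)$. On $[0,\lambda]$ we have $G'=-B+O(d_e)$. Also $\theta\dot U\simeq(\theta-\theta^*)\dot U$. So Lemma~\ref{lem_id} gives
\begin{align}
\lambda v(U-c)&\simeq L(f)(U-c)+f\dot Y+(b-\delta)z\dot U+cb\dot z+R,\label{s1}\\
|R|&\le Cd_e\,|f-f^*|\,\big(|U-c|+|\dot U|\big).\label{R}
\end{align}

\noindent\emph{Step 2: replacing the force of infection.} Define
\[
g:=f-\dot D/D=n(Y)/D-\delta-r_1 .
\]
Then $g\simeq f$, and $g$ is a function of $(Y,D)$ alone. We have
\[
L(f)(U-c)+f\dot Y=L(g)(U-c)+g\dot Y+\frac{\dot D}{D}\big[\dot Y-B(U-c)\big].
\]
By \eqref{DY} and $U=1+Y-D$, the bracket equals $-(b-\delta)Y$ plus an affine function of $D$ with constant coefficients. Since $\dot Y-\dot U=\dot D$,
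\[
\frac{\dot D}{D}\big[\dot Y-B(U-c)\big]\simeq(b-\delta)\dot Y\log D\simeq(b-\delta)\dot U\log D .
\]
Moreover $\dot U\log(\delta U)\simeq0$. Define
\begin{equation}\label{ent}
\mathcal E:=-\dot U\log\frac{fD}{\delta U}=(fD-\delta U)\log\frac{fD}{\delta U}\ \ge\ \frac{\dot U^2}{\max\{fD,\delta U\}}\ \ge\ \kappa\dot U^2 .
\end{equation}
With $K:=\lambda v^*u'(f^*)>0$, relation \eqref{s1} becomes
\begin{align}
\lambda v(U-c)&\simeq K(f-f^*)+cb\dot z+H-(b-\delta)\mathcal E+R,\quad\text{where}\label{s2}\\
H&:=L(g)(U-c)+g\dot Y-K(g-f^*).\nonumber
\end{align}

\noindent\emph{Step 3: concavity.} Express $g$, $U$ and $\dot Y$ through $(Y,D)$. For fixed $Y$,
\[
H(Y,D)=-\frac{n(Y)\big[B(1-c)+(b-\delta)Y+r_1+K\big]}{D}+(\text{an affine function of }D).
\]
The numerator is bounded below by a positive constant, because $c<1$, $\delta\le b$ and Lemma~\ref{lem_bounds} holds. Since $D$ is bounded, $H$ is uniformly strictly concave in $D$.

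We now compare with a stationary point. Define $x=x(t)\in[0,\lambda]$ by $Y=y(x)$ if $r_1>0$, and by $U=u(x)$ if $r_1=0$. In the latter case $Y=y(x)=0$ and $D=k(x)$. At the point $(y(x),k(x))$ we have $g=x$, $U=u(x)$ and $\dot Y=0$. Hence
\begin{align*}
H(y(x),k(x))&=\lambda v^*\big[u(x)-c-u'(f^*)(x-f^*)\big]-B(x-f^*)(u(x)-c)\\
&\le-\kappa(x-f^*)^2,
\end{align*}
since $u$ is concave, $u(f^*)=c$, and $u'\ge u'(\lambda)>0$ on $[0,\lambda]$.

If $r_1>0$, then $\dot Y=r_1(D-k(x))$. Put $m(Y):=r_1^{-1}\partial_DH(Y,k(x))$, which is continuous on $[0,y(\lambda)]$. If $r_1=0$, put $m:=0$. In both cases the tangent inequality at $D=k(x)$ gives
\begin{equation}\label{s3}
H\le m(Y)\dot Y-\kappa W,\qquad W:=(D-k(x))^2+(x-f^*)^2 .
\end{equation}
Observe that $m(Y)\dot Y\simeq0$.

\smallskip\noindent\emph{Step 4: conclusion.} Since $U-u(x)=k(x)-D$, both $|U-c|$ and $|D-k(f^*)|$ are at most $C\sqrt W$. Since $f=(\delta U-\dot U)/D$, we also have $|f-f^*|\le C(\sqrt W+|\dot U|)$. By \eqref{R} and \eqref{ent}, $|R|\le Cd_e(W+\mathcal E)$. Therefore
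\[
R\le\kappa W+(b-\delta)\mathcal E
\]
if $d_e=0$, and also if $\delta<b$ and $d_e$ is small enough. Integrating \eqref{s2} and using \eqref{s3}, we obtain for every trajectory
\[
\lambda\int_0^Tv(U-c)\,dt\ \le\ K\lambda\int_0^T(\theta-\theta^*)\,dt+cb\log\frac1{\theta(0)}+C .
\]
By \eqref{ode}, $\int_0^Tv\,dt\le1+(b+r)T$, so we may take expectations and exchange them with the integrals. The left side has nonnegative expectation by \eqref{vol}. This proves \eqref{floor}. \eop

\section*{Appendix C: Periodic rationing related proofs}

An individual may refuse an offer in order to take a later one. The following lemma rules this out.

\begin{lemma}\label{lem_accept}
Suppose that offers are made only at times in a set $\mathcal W$, that $\int_t^{t+1}\nu\le M$ for all $t$, and that $f\ge f^\circ$ from the first offer onwards. Put $\chi:=1-e^{-M}(1-e^{-\delta})\in(0,1)$. If
\begin{equation}\label{margin}
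\inf_{\mathcal W}(U^\circ-c)>\chi\sup_{\mathcal W}(U^\circ-c)>0,
\end{equation}
then accepting is strictly best at every offer.
\end{lemma}

\noindent\textbf{Proof:} After a refusal at $t\in\mathcal W$, no offer arrives in the next unit of time with probability at least $e^{-M}$. So $Ee^{-\delta(\tau-t)}\le\chi$ for every plan. The integral in \eqref{dynkin} is nonnegative, since $D^\circ>0$. The plan therefore costs at least $U^\circ(t)-\chi\sup_{\mathcal W}(U^\circ-c)>c$. \eop

\medskip\noindent\textbf{Proof of Theorem~\ref{thm_pulse}:} Let $\mathcal W:=\bigcup_{j}[jP,jP+P^3]$. Let the quota be $\bar vP^{-2}$ on $\mathcal W$ and zero elsewhere, so that its mean is $\bar v$. We write $\av{\cdot}$ for the mean over a period. All error terms are uniform in time as $P\to0$. Take $q\equiv1$ for now.

\smallskip\noindent\emph{Step 1: the periodic trajectory.} Let $s(t)$ be the periodic primitive of $v^\circ-\bar v$ with mean zero. Then $s=O(P)$, and $s(t)=\bar v(P/2-t)+O(P^3)$ on $[P^3,P]$.

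With constant dose flow $v^*$, the linearisation of \eqref{second} at $f^*$ has damping $b+f^*-2d_e\theta^*>0$ and stiffness $-f^*G'(f^*)>0$. So, for $\bar v$ near $v^*$, the system with constant flow $\bar v$ has an exponentially stable stationary state. Its $\theta$-coordinate has nonzero derivative with respect to $\bar v$.

Let $\xi$ be the difference between $(\theta,\phi+s)$ and this state. It solves $\dot\xi=J\xi+N(t,\xi)$. Here $J$ is a stable matrix, $N$ is $P$-periodic in $t$, and
\[
|N|\le C(P+|\xi|^2),\qquad|\partial_\xi N|\le C(P+|\xi|).
\]
The map $\xi\mapsto\int_{-\infty}^te^{J(t-t')}N(t',\xi(t'))\,dt'$ is a contraction on a ball of radius $O(P)$ of $P$-periodic functions. Its fixed point is a periodic solution that depends continuously on $\bar v$. It is locally exponentially stable by the bound on $\partial_\xi N$, and it has $\phi>0$ and $\theta+\phi<1$. By the intermediate value theorem, we can choose $\bar v=v^*+O(P)$ so that
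\[
\bar f:=\av f=f^*(1-\gamma P^4).
\]

\noindent\emph{Step 2: the oscillation of $f$.} By \eqref{ode}, $\dot z=O(P)$, and so $f=\bar f+O(P^2)$. Averaging \eqref{second} gives $\av{G(f)}=\lambda\bar v$. Thus \eqref{second} shows that the mean-zero function $\dot z+\lambda s$ has derivative $O(P)$. Hence $\dot z=-\lambda s+O(P^2)$, and on $[0,P]$,
\[
z-\av z=\tfrac12\lambda v^*\big(t^2-Pt+\tfrac16P^2\big)+O(P^3).
\]
Since $\int_0^1(t^2-t+\frac16)^2dt=\frac1{180}$,
\begin{equation}\label{var}
\av{(f-\bar f)^2}=\frac{(\lambda v^*f^*)^2}{720}P^4+O(P^5).
\end{equation}

\noindent\emph{Step 3: the oscillation of $U$.} The functions $U,Y$ are periodic. By their Lipschitz dependence on $f$, they are within $O(P^2)$ of $u(\bar f),y(\bar f)$. By \eqref{back} their derivatives are $O(P^2)$, so $U,Y,D$ vary by only $O(P^3)$ over a period. Subtracting from \eqref{back} its average now gives
\[
\dot Y=O(P^3),\qquad\dot U=-k(f^*)(f-\bar f)+O(P^3).
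\]
The average of \eqref{back} gives $\av Y=(1-\sigma)\av U$ and $\delta\av U=\bar f\av D+O(P^5)$. Hence $\av U=u(\bar f)+O(P^5)$.

\smallskip\noindent\emph{Step 4: the value of a dose.} Average \eqref{id} over a period. We have $\av{f\dot Y}=O(P^5)$ and $\av{G(f)(U-c)}=\lambda\bar v(\av U-c)+O(P^5)$. As a function of $f$, the expression $(b-\delta)z-2d_e\theta$ has derivative $-\Delta/f^*$ at $f^*$. Therefore
\[
\lambda\av{v(U-c)}=\lambda\bar v\big(u(\bar f)-c\big)+\frac{\Delta\,k(f^*)}{f^*}\av{(f-\bar f)^2}+O(P^5).
\]
Within a window, $U$ varies by $O(P^2\cdot P^3)$. So on $\mathcal W$ we have $U-c=\av{v(U-c)}/\bar v+O(P^5)$. Now use \eqref{var}, $f^*k(f^*)=\delta c$ and $u'(f^*)=\delta c^2/(f^*)^2$ to get
\begin{equation}\label{gain}
U(t)-c=\frac{\delta c^2}{f^*}(\gamma^*-\gamma)P^4+O(P^5)\qquad\text{for }t\in\mathcal W .
\end{equation}
As $\phi$ is bounded below, the constant $M$ of Lemma~\ref{lem_accept} can be chosen independently of $P$. So \eqref{gain} implies \eqref{margin}, with $f^\circ=f$, for all small $P$. The trajectory is a strict equilibrium.

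Fix such a $P$ and let $1-\epsilon\le q\le1$. By exponential stability, the perturbed trajectory tends to the periodic one uniformly in time as $\epsilon\to0$, and so does its cost $U$. The strict inequalities \eqref{margin} persist for small $\epsilon$. This proves (i).

\smallskip\noindent\emph{Step 5: the SIS model.} Let $r_1=r$ and $d_e=0$. The vaccinated proportion $\psi=1-\theta-\phi$ and the infected proportion satisfy
\begin{equation}\label{sis}
\dot\psi=qv^\circ-b\psi,\qquad\dot\theta=\lambda\theta(\theta^N-\psi-\theta).
\end{equation}
Denote the periodic trajectory by $(\theta^\circ,\psi^\circ)$. For small $P$ it has $\max\theta^\circ<\theta^N$ and $\min\psi^\circ>0$. Without supply, $(\theta,\psi)\to(\theta^N,0)$. So at some date $t_0$ we have $\theta\ge\theta^\circ$, $\psi\le\psi^\circ$ and $\phi\ge1/(2\rho)$. For any $q\le1$, scalar comparison in \eqref{sis} gives $\psi\le\psi^\circ$, and then $\theta\ge\theta^\circ$, for all $t\ge t_0$.

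Further, as long as $\phi>0$,
\[
\tfrac{d}{dt}(\phi+s)\ge b-\bar v-(b+\lambda)(\phi+s)-O(P),
\]
and $v^*=b(\theta^N-\theta^*)<b$. So for small $P$, $\phi$ stays above a positive constant that does not depend on $P$, $q$ or the initial state. Lemma~\ref{lem_accept}, with $f^\circ=\lambda\theta^\circ$ and \eqref{gain}, shows that accepting is strictly best for every $q$.

If $q\equiv1$, then $\psi^\circ-\psi\to0$ exponentially. The function $w:=\log(\theta/\theta^\circ)\ge0$ satisfies $\dot w\le\lambda(\psi^\circ-\psi)-\lambda(\min\theta^\circ)w$. Hence $w\to0$, which proves (ii). \eop

\medskip\noindent\textbf{Proof of Theorem~\ref{thm_large}:} We choose the period $P$, the rate $r$, the window width $\omega$ and the cost $c$, in this order.

\smallskip\noindent\emph{The period.} Put
\[
\psi_+:=\frac{\theta^NbP}{1-e^{-bP}},\qquad\psi_-:=\psi_+e^{-bP}.
\]
Then $\psi_-<\theta^N<\psi_+$ and $\psi_+-\psi_-=\theta^NbP$. Also $\psi_+\psi_-<(\theta^N)^2$, because $\sinh(bP/2)>bP/2$. As $P$ increases, $\psi_+$ increases from $\theta^N$ to $\infty$. At the value of $P$ where $\psi_+=1$, we have $\psi_-<(\theta^N)^2$. Choose $P$ slightly smaller, so that
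\begin{equation}\label{choice}
\psi_+<1,\qquad1-\psi_-/\theta^N>1-\theta^N=1/\rho .
\end{equation}
Let $\psi_\omega$ be the periodic solution of $\dot\psi=v-b\psi$ for the window quota with width $\omega$ and mean $b\theta^N$. As $\omega\to0$, it converges boundedly on $(0,P)$ to $\psi_0(t):=\psi_+e^{-bt}$, and its maximum converges to $\psi_+$. Each $\psi_\omega$ has mean $\theta^N$. For $\omega\ge0$ define the periodic functions
\[
F_\omega(t):=Z_\omega^{-1}\exp\Big(\lambda\int_0^t(\theta^N-\psi_\omega)\Big),\qquad
U_\omega(t):=\int_0^\infty e^{-\delta s}F_\omega(t+s)\,ds,
\]
with $Z_\omega$ chosen so that $\av{F_\omega}=1$. They converge uniformly to $F_0,U_0$ as $\omega\to0$.

\smallskip\noindent\emph{The recovery rate.} The function $\int_0^t(\theta^N-\psi_0)$ is strictly convex on $[0,P]$ and vanishes at both ends. Its slopes there are $\theta^N-\psi_+$ and $\theta^N-\psi_-$. By Laplace's method, as $\lambda\to\infty$ the mass $P$ of $F_0$ on $[0,P]$ concentrates at the two ends. The share at $0$ tends to $(\theta^N-\psi_-)/(\psi_+-\psi_-)$. Hence, by \eqref{choice},
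\[
\liminf_{r\to\infty}U_0(0)\ge\frac{1-\psi_-/\theta^N}{b}>\frac1{\rho b}.
\]
Fix any $r$ large enough that $\eta:=\rho bU_0(0)-1>0$.

\smallskip\noindent\emph{The width and the cost.} Put $\bar\theta:=\rho bc/\lambda$ and use the window quota with width $\omega$ and mean $b(\theta^N-\bar\theta)$. Its periodic vaccinated proportion is $\psi=(1-\bar\theta/\theta^N)\psi_\omega$. The equation for $1/\theta$ obtained from \eqref{sis} is linear, and $\av{\theta^N-\psi}=\bar\theta>0$. So it has a positive periodic solution, and averaging $\dot\theta/\theta$ gives $\av\theta=\bar\theta$.

Let $c\to0$. Since $\max\theta\le e^{\lambda P}\bar\theta\to0$, we have $\theta/\bar\theta\to F_\omega$ and $D\to1$ uniformly. From $U(t)=\int_0^\infty e^{-\delta s}(fD)(t+s)\,ds$ we get
\[
(U-c)/c\ \to\ \rho bU_\omega-1\quad\text{uniformly}.
\]
On the windows, this limit tends uniformly to $\eta$ as $\omega\to0$. For small $\omega$ and $c$ we also have $\phi\ge(1-\psi_+)/2$, so $M$ can be chosen independently of both. Thus \eqref{margin} holds with $f^\circ=f$ for a small fixed $\omega$ and all sufficiently small $c$, and the trajectory is a strict equilibrium.

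Assumption \textbf{A} holds for small $c$, because $\theta^*\to0$. The two inequalities of the theorem follow from $\lambda\theta^*(b)>bc$ and $\lambda\theta^*(\delta)>\delta c$. \eop

\end{document}
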